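# When a Node Outperforms the Centralized Kalman Filter under Model Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a node of a sensor network, using only part of the measurements, can outperform the centralized robust Kalman filter with Kullback–Leibler tolerance $c$. Performance is evaluated in steady state, under the least favorable model of the centralized filter. We introduce a threshold $c_\star(A)$, governed by the distance of the state matrix $A$ from the matrices with an eigenvalue on the unit circle. For $c\le c_\star(A)$, no node of a stable distributed filter has a smaller mean square deviation or a larger risk sensitivity parameter than the centralized filter. For a class of invertible matrices, containing almost every $A$ of dimension at least four, both inequalities are reversed in some network whenever $c>c_\star(A)$. We also quantify the loss. Additional sensors raise the minimax value by a factor of at most $\sqrt n$, with $n$ the state dimension, if the centralized Riccati solution is stabilizing, and we find the best constant for each $c$. Without this property, all the nodes can outperform the centralized filter by an arbitrarily large factor.

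## I. Introduction

Distributed Kalman filters are assessed by their distance from the centralized filter, which receives all the measurements. When the model is exact this practice rests on a basic fact: additional sensors never increase the error covariance. See [4] for refinements of this fact, and [5] for its role in sensor selection.

When the model is uncertain, one can use the robust filter of Levy and Nikoukhah [2]. At each step it solves a minimax problem over a Kullback–Leibler ball of radius $c$. Zorzi [1] combined it with the diffusion scheme of [3], and evaluated the nodes under the least favorable model of the centralized filter. Two orderings appear in his simulations. The centralized robust filter has the smallest mean square deviation, and it has the largest risk sensitivity parameter. The second ordering is supported in [1] by a heuristic argument.

We ask whether these orderings are true in general. To our knowledge the question has not been studied. The papers [6], [7] prove convergence of the filter and of its least favorable model for small $c$, with a fixed set of sensors. The papers [8], [9] design local tolerances and communication rules. It is known in decision theory that a minimax agent may do better by ignoring information [10], but this does not tell us whether, or when, it happens for the filters in [1].

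The answer depends on a threshold $c_\star(A)$. Up to the threshold, both orderings hold in steady state for all noise covariances, sensors and networks, provided that the diffusion step keeps the error dynamics stable. Our main result, Proposition 4.2, shows that the threshold is exact for both orderings when $A$ is invertible and satisfies one of two nondegeneracy conditions. The key tool is a closed formula for the correlation between the robust prediction error and the past innovations under the least favorable model.

We then determine how harmful additional sensors can be. If the centralized steady state is a stabilizing Riccati solution, we obtain the best bound on the growth of the minimax value. Even in this case the minimax value, as a function of the sensor set, can approximate any positive set function if the state dimension is large enough. If the steady state is not stabilizing, the loss is unbounded already with two states and identical sensors.

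Section II recalls the filters and the least favorable model. Section III proves the orderings below the threshold, and Section IV shows that they fail above it. Section V quantifies the loss. Section VI treats the tracking example of [1], and Section VII concludes.

We write $\|v\|_Y^2=v^*Yv$, and $\|\cdot\|_F$ denotes the Frobenius norm. Stable means Schur stable.

## II. Background

Consider the nominal model
$$x_{t+1}=Ax_t+Bw_t,\qquad y_{k,t}=C_kx_t+D_kv_{k,t},\quad k=1,\dots,N,$$
where $x_t\in\mathbb R^n$ and the noises are independent, normalized, white and Gaussian. We assume $Q:=BB^T>0$ and $R_k:=D_kD_k^T>0$. In stacked form, $x_{t+1}=Ax_t+\Gamma_Bu_t$ and $y_t=Cx_t+\Gamma_Du_t$, with $R:=\Gamma_D\Gamma_D^T$. Let $\mathcal N_k\ni k$ be the neighborhood of node $k$, and define the information matrices
$$S=\sum_{l=1}^NC_l^TR_l^{-1}C_l,\qquad S_k=\sum_{l\in\mathcal N_k}C_l^TR_l^{-1}C_l\le S .$$
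As in [1], the state is assumed observable from each neighborhood.

Given $c>0$ and $V_0>0$, the centralized robust filter is $\hat x_{t+1}=A\hat x_t+G_t(y_t-C\hat x_t)$, where $G_t=AM_tC^TR^{-1}$ and
$$
\begin{aligned}
M_t&=(V_t^{-1}+S)^{-1}, & P_{t+1}&=AM_tA^T+Q,\\
\operatorname{tr}f(\theta_tP_{t+1})&=c, & V_{t+1}&=(P_{t+1}^{-1}-\theta_tI)^{-1}.
\end{aligned}\tag{1}
$$
Here $f(x)=\log(1-x)+x/(1-x)$ on $[0,1)$, with the normalization of [1]. The number $\theta_t$ is the risk sensitivity parameter, and $\operatorname{tr}V_{t+1}$ is the minimax value at time $t$.

Node $k$ runs (1) with $S_k$ in place of $S$, and its quantities carry the subscript $k$. Its gain $G_{k,t}$ has blocks $AM_{k,t}C_l^TR_l^{-1}$ for $l\in\mathcal N_k$, and zero blocks elsewhere. Its prediction is
$$\hat x_{k,t+1}=\sum_{l\in\mathcal N_k}w_{lk}\big[A\hat x_{l,t}+G_{l,t}(y_t-C\hat x_{l,t})\big],$$
where $W=[w_{lk}]$ is nonnegative and $\sum_{l\in\mathcal N_k}w_{lk}=1$.

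Let $\eta$ be the inverse of $h(y)=y-\log(1+y)$ on $[0,\infty)$, and put $\kappa=1+\eta(c)$. Since $f(x)=h(x/(1-x))$, we have
$$\operatorname{tr}h(\theta_tV_{t+1})=c,\qquad P_{t+1}<V_{t+1}\le\kappa P_{t+1}.\tag{2}$$

A *steady state* is a constant solution $(P,\theta,V,M)$ of (1). One always exists. Indeed, let $P_\kappa$ solve the standard Riccati equation $P_\kappa=A((\kappa P_\kappa)^{-1}+S)^{-1}A^T+Q$. By (2), the map $P_t\mapsto P_{t+1}$ sends $\{Q\le P\le P_\kappa\}$ into itself, so Brouwer's theorem applies. We do not assume uniqueness.

For a steady state put $Y=P^{-1}$, $\bar A=A-GC$ and $\bar B=\Gamma_B-G\Gamma_D$. Direct substitution gives
$$\bar A=AMV^{-1},\qquad P=\bar AV\bar A^T+\bar B\bar B^T,\qquad \bar B\Gamma_D^T=-AMC^T.\tag{3}$$
Thus $P>\bar AP\bar A^T$, and $\bar A$ is stable. The same holds at each node. The error $e_t=x_t-\hat x_t$ is the response of $T(z)=(zI-\bar A)^{-1}\bar B$ to $u_t$.

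The least favorable model of [1], [2], [7] is obtained from the backward recursion
$$\Psi_t=\theta I+\bar A^T(\Psi_{t+1}^{-1}-\bar B\bar B^T)^{-1}\bar A$$
with terminal value $\theta I$. We use the bounded real lemma [11, App. B] in the following form. If $\theta\|T\|_\infty^2<1$, then $\Psi_t$ converges, as the horizon grows, to a matrix $\Psi$ with $\bar B^T\Psi\bar B<I$. Moreover $\bar A+\bar B\Gamma_H$ is stable, where
$$\Gamma_L\Gamma_L^T=(I-\bar B^T\Psi\bar B)^{-1},\qquad \Gamma_H=\Gamma_L\Gamma_L^T\bar B^T\Psi\bar A.$$
In this case we say that the *stationary least favorable model* exists. It is given by $u_t=\Gamma_He_t+\Gamma_L\varepsilon_t$, with $\varepsilon_t$ normalized white noise. Completing the square gives, on the unit circle,
$$I-\theta T^*T=(I-\Gamma_HT)^*(\Gamma_L\Gamma_L^T)^{-1}(I-\Gamma_HT).$$
Hence the spectral density of $u_t$ is
$$(I-\theta T^*T)^{-1}=I+\theta T^*J^{-1}T,\qquad J:=I-\theta TT^*.\tag{4}$$

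Let $\tilde{\mathbb E}$ denote expectation in the stationary regime of this model. The performance indices of [1] are
$$\mathrm{MSD}=\tilde{\mathbb E}\|e_t\|^2,\qquad \mathrm{MSD}_k=\tilde{\mathbb E}\|x_t-\hat x_{k,t}\|^2.$$
We say that they are *defined* if the stationary model exists and $(W^T\otimes I)\operatorname{diag}(\bar A_1,\dots,\bar A_N)$ is stable. The latter condition is automatic for $W=I$.

## III. Ordering below the threshold

Given a centralized steady state, define
$$\Phi=MA^TY.$$
We call the steady state *regular* if $\Phi$ is stable. This means that $P$ is the stabilizing solution of the risk-sensitive Riccati equation with $\theta$ frozen. It is a stronger requirement than the stability of $\bar A$.

Let $\Pi$ be the spectral projector of $\Phi$ for the eigenvalues outside the closed unit disc. In the expression $\Phi^{-j}\Pi$, the inverse is taken on the range of $\Pi$. Let $\nu_t=y_t-C\hat x_t$.

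**Proposition 3.1.** *If $\Phi$ has no eigenvalue on the unit circle, then the stationary least favorable model exists and*
$$\tilde{\mathbb E}[e_{t+j}\nu_t^T]=-\Phi^{-j}\Pi VC^T,\qquad j\ge1.\tag{5}$$

*Proof.* Put $F=AMY=\bar A+\theta AM$ and $H=I-\theta P>0$. Then $F^TY=Y\Phi$, $FH=\bar A$ and $H^{-1}=I+\theta V=YV$. By (3), for $|z|=1$,
$$(zI-\bar A)(zI-\bar A)^*-\theta\bar B\bar B^T=(zI-F)H(zI-F)^*.$$
Therefore
$$J=(zI-\bar A)^{-1}(zI-F)H(zI-F)^*(zI-\bar A)^{-*}.$$
Since $F$ and $\Phi$ have the same spectrum, $J>0$ on the unit circle. So $\theta\|T\|_\infty^2<1$.

By (3) and (4), the cross-spectral density $\sum_j\tilde{\mathbb E}[e_{t+j}\nu_t^T]z^{-j}$ equals
$$
\begin{aligned}
T(I-\theta T^*T)^{-1}(CT+\Gamma_D)^*
&=J^{-1}\big[TT^*-(zI-\bar A)^{-1}AM\big]C^T\\
&=\theta^{-1}\big[J^{-1}(zI-\bar A)^{-1}(zI-F)-I\big]C^T\\
&=\theta^{-1}\big[(zI-\bar A)^*(zI-F)^{-*}H^{-1}-I\big]C^T\\
&=\big[V+MA^T(\bar zI-F^T)^{-1}YV\big]C^T\\
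&=(I-z\Phi)^{-1}VC^T .
\end{aligned}
$$
On the unit circle,
$$(I-z\Phi)^{-1}=\sum_{j\ge0}z^j\Phi^j(I-\Pi)-\sum_{j\ge1}z^{-j}\Phi^{-j}\Pi,$$
which gives (5). ∎

**Proposition 3.2.** *Assume that the centralized steady state is regular, and take any steady states at the nodes. Then, for every $k$:*

1. $\theta_k\le\theta$;
2. $\mathrm{MSD}\le\mathrm{MSD}_k$ *whenever these are defined;*
3. $\operatorname{tr}V\le\rho_n(c)\operatorname{tr}V_k$, *where*
$$\rho_n(c):=\frac{n\,\eta(c/n)}{\eta(c)}\le\sqrt n .$$

*Proof.* 1) Since $P_k=AM_kA^T+Q$, we have
$$\|Ax+w\|_{Y_k}^2\le\|x\|^2_{M_k^{-1}}+\|w\|^2_{Q^{-1}}\quad\text{for all }x,w.$$
Given $v$, take $x=\Phi v$ and $w=QYv$. Then $Ax+w=v$ and $\|x\|^2_{M^{-1}}+\|w\|^2_{Q^{-1}}=\|v\|_Y^2$. Subtracting, we obtain
$$Y_k-Y\le\Phi^T\big[Y_k-Y+(\theta-\theta_k)I+S_k-S\big]\Phi .$$
Suppose that $\theta_k>\theta$. Then $Y_k-Y\le\Phi^T(Y_k-Y)\Phi$, and iteration gives $Y_k\le Y$. Hence $\theta_kP_k>\theta P$. This contradicts $\operatorname{tr}f(\theta_kP_k)=\operatorname{tr}f(\theta P)$, because $f$ is strictly increasing.

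2) The differences $d_{k,t}=\hat x_{k,t}-\hat x_t$ obey the stable recursion
$$d_{k,t+1}=\sum_lw_{lk}\big[\bar A_ld_{l,t}+(G_l-G)\nu_t\big].\tag{6}$$
So $d_{k,t}$ is a linear function of $\nu_s$, $s<t$. Since $\Pi=0$, it is orthogonal to $e_t$ by (5). Thus $\mathrm{MSD}_k=\mathrm{MSD}+\tilde{\mathbb E}\|d_{k,t}\|^2$.

3) The function $\eta$ is concave and $\eta(0)=0$. By (2), every steady state therefore satisfies
$$\eta(c)\le\theta\operatorname{tr}V\le n\,\eta(c/n).\tag{7}$$
Use the upper bound for the centralized filter and the lower bound for the node, together with 1). Finally, $h(y)/y^2$ is decreasing, so $\eta(c/n)\le\eta(c)/\sqrt n$. ∎

*Remark 1.* The proof of 1) adapts the comparison technique for Riccati equations [12]. Statement 2) is in line with the classical saddle point theory for constant risk sensitivity [13]. In (1), however, $\theta$ is selected by the tolerance, and nothing forces $P$ to be the stabilizing solution.

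We now find the tolerances for which regularity is automatic. Define
$$c_\star(A)=\inf\Big\{\operatorname{tr}f(X):\ 0<X<I,\ \ \min_{|z|=1}\sigma_{\min}\big(X^{-1/2}(zI-A)\big)<1\Big\},\tag{8}$$
where $X$ is real symmetric and $\inf\emptyset=\infty$. Let
$$\delta=\min_{|z|=1}\sigma_{\min}(zI-A).$$
This is the distance from $A$ to the complex matrices with an eigenvalue on the unit circle, cf. [14].

**Proposition 3.3.** *If $c\le c_\star(A)$, then every steady state is regular, for all $Q$ and $S$. If $\delta\ge1$, then $c_\star(A)=\infty$. If $\delta<1$, then*
$$f(\delta^2)\le c_\star(A)\le2f(\delta^2),$$
*and $c_\star(A)=f(\delta^2)$ if the minimum defining $\delta$ is attained at $z=1$ or $z=-1$.*

*Proof.* Let $\Phi v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$. Put $z=\bar\lambda/|\lambda|$. We have $A^TYv=\lambda M^{-1}v$. Also $A^TYA<M^{-1}$, because $AMA^T<P$. Hence
$$
\begin{aligned}
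\|(zI-A)v\|_Y^2&=\|v\|_Y^2+\|Av\|_Y^2-2|\lambda|\,\|v\|_{M^{-1}}^2\\
&<v^*(Y-M^{-1})v=v^*(\theta I-S)v\le\theta\|v\|^2 .
\end{aligned}
$$
So $(1-\epsilon)\theta P$ is feasible in (8) for small $\epsilon>0$, and $c=\operatorname{tr}f(\theta P)>c_\star(A)$.

Every feasible $X$ has $\|X\|>\delta^2$. This gives the claim for $\delta\ge1$ and the lower bound.

Now let $\delta<1$ be attained at $z$ by the unit vector $v$. Let $\Pi_d$ be the orthogonal projector on the span of the real and imaginary parts of $(zI-A)v$. Then $\delta^2\Pi_d+\epsilon I$ is feasible for small $\epsilon>0$. The rank of $\Pi_d$ is at most two. If $z=\pm1$, we can take $v$ real, and the rank is at most one. ∎

Since $f(x)\sim x^2/2$ as $x\to0$, the threshold is of order $\delta^4$ for small $\delta$.

## IV. Reversal above the threshold

### A. The effect of removing a weak sensor

It is convenient to choose the steady state first and the model afterwards. Fix $A$, $c$ and $P>0$. These determine $Y$, $\theta$ and $V$. Define
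$$\mathcal M=\{M\ge0:\ M<V,\ AMA^T<P\}.$$
Every $M>0$ in $\mathcal M$ gives a steady state of the model with $Q=P-AMA^T>0$ and $S=M^{-1}-V^{-1}>0$.

Given a symmetric $Z$, put $M_k=M+\epsilon Z$ and $P_k=AM_kA^T+Q$. Let $\theta_k$ and $V_k$ be determined by $P_k$. This is a steady state for the same $Q$ and for $S_k=M_k^{-1}-V_k^{-1}$.

Let $L=f'(\theta P)>0$. The derivatives of $\theta_k$ and $V_k^{-1}$ at $\epsilon=0$ are, respectively,
$$\dot\theta=-\theta\,\frac{\operatorname{tr}(LAZA^T)}{\operatorname{tr}(LP)},\qquad \Delta=-YAZA^TY-\dot\theta I.\tag{9}$$
Therefore $M(S-S_k)M=\epsilon\,\Xi+O(\epsilon^2)$, where
$$\Xi=Z+M\Delta M=Z-\hat\Phi Z\hat\Phi^T-\dot\theta M^2,\qquad\hat\Phi:=MYA .\tag{10}$$
The matrices $\hat\Phi$ and $\Phi$ have the same spectrum.

If $\Xi>0$, then $0<S_k<S$ for small $\epsilon>0$. This pair is realized on a path of three nodes, with $k$ the first node. It suffices to give the three sensors the information matrices $S_k/2$, $S_k/2$ and $S-S_k$. We take $W=I$.

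**Proposition 4.1.** *Let $M\in\mathcal M$. Assume that $M>0$, that $\Xi>0$, and that $\Phi$ has no eigenvalue on the unit circle. Then $\mathrm{MSD}_k-\mathrm{MSD}=\epsilon\,\mathcal D+o(\epsilon)$, where*
$$\mathcal D=\operatorname{tr}(\mathcal GA\Xi A^T)-\frac2\theta\operatorname{tr}\big(ZA^TY\Phi^{-1}\Pi+V\Delta\Pi\big),\qquad\mathcal G=\sum_{j\ge0}(\bar A^T)^j\bar A^j.\tag{11}$$

*Proof.* Write $d_t=d_{k,t}$, so that $\mathrm{MSD}_k-\mathrm{MSD}=\tilde{\mathbb E}\|d_t\|^2-2\tilde{\mathbb E}[e_t^Td_t]$. The input of (6) is
$$(G_k-G)\nu_t=(\bar A-\bar A_k)e_t+B_\epsilon u_t,\qquad B_\epsilon=(G_k-G)\Gamma_D .$$
Neither $J$ nor the law of $e_t$ depends on $\epsilon$. So the first term has variance $O(\epsilon^2)$. For the second term,
$$
\begin{aligned}
B_\epsilon B_\epsilon^T&=A\big[(M_k-M)S_k(M_k-M)+M(S-S_k)M\big]A^T=\epsilon A\Xi A^T+O(\epsilon^2),\\
B_\epsilon\bar B^T&=(\bar A_k-\bar A)MA^T=O(\epsilon).
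\end{aligned}
$$
By (4), $B_\epsilon u_t$ has spectral density $\epsilon A\Xi A^T+O(\epsilon^2)$. It follows that $\tilde{\mathbb E}\|d_t\|^2=\epsilon\operatorname{tr}(\mathcal GA\Xi A^T)+o(\epsilon)$.

Next, (5) and (6) give
$$\tilde{\mathbb E}[e_t^Td_t]=\operatorname{tr}\Big[V(\bar A_k-\bar A)^T\sum_{j\ge1}(\bar A_k^T)^{j-1}\Phi^{-j}\Pi\Big].$$
By (3), $V(\bar A_k-\bar A)^T=\epsilon(ZA^T+V\Delta MA^T)+O(\epsilon^2)$. From $\bar A^TY=(Y-\theta I)\Phi$ we get
$$\theta\,\Phi^{-j}\Pi=Y\Phi^{-j}\Pi-\bar A^TY\Phi^{-j-1}\Pi .$$
So at $\epsilon=0$ the series telescopes to $\theta^{-1}Y\Phi^{-1}\Pi$. Since $MA^TY\Phi^{-1}\Pi=\Pi$, we obtain (11). ∎

The first term in (11) is the cost of the missing measurements. The second term vanishes at a regular steady state. Otherwise it can prevail.

*Remark 2.* Take $n=1$, $A=0.9$, $Q=1$ and $\kappa=1.2$, that is $c\approx0.018$. As $S\to0$ we have $\Phi\to\kappa A=1.08$. The first order coefficient of $\mathrm{MSD}_k-\mathrm{MSD}$ with respect to $S-S_k$ tends to
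$$V^2\Big(\frac{A^2}{1-A^2}-\frac{2}{\kappa-1}\Big)\approx-5.7\,V^2 .$$
There is no conflict with the saddle point in [2], which concerns a single step of the game with a prescribed prior.

### B. The threshold is exact

We consider two conditions on $A$.

- **(H1)** $A$ is not a multiple of $I$, and the minimum defining $\delta$ is attained at $z=1$ or $z=-1$.
- **(H2)** $[\,\mathbf v\ \ A\mathbf v\,]$ has rank four for some $\mathbf v\in\mathbb R^{n\times2}$.

A matrix which is not a multiple of $I$ satisfies (H1) if it is symmetric, or if it has the eigenvalue $1$. Condition (H2) holds whenever the minimal polynomial has degree at least four: take $\mathbf v=[\,v\ \ A^2v\,]$ with $v$ generic. So it holds for almost every $A$ when $n\ge4$.

**Proposition 4.2.** *Let $A$ be invertible and satisfy (H1) or (H2), and let $c>0$. The following are equivalent.*

- *(a) $c\le c_\star(A)$.*
- *(b) $\theta_k\le\theta$ for every $Q>0$, every network, every node and all steady states.*
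- *(c) $\mathrm{MSD}\le\mathrm{MSD}_k$ for every $Q>0$, every network, every node and all steady states, whenever these are defined.*

*If $c>c_\star(A)$, there is a network of three nodes with $W=I$ in which*
$$\theta_k>\theta\qquad\text{and}\qquad\mathrm{MSD}_k<\mathrm{MSD}$$
*hold simultaneously. Under (H1), the centralized steady state and that of node $k$ can be chosen locally attracting and reached from a common $V_0$.*

*Proof.* Propositions 3.2 and 3.3 show that (a) implies (b) and (c). Let $c>c_\star(A)$. We construct a singular $M_0\in\mathcal M$ on the boundary of regularity, find a direction with $\mathcal D<0$, and then perturb.

*Step 1: a critical subspace.* There are $X$, $z$ and $v$ with
$$0<X<I,\qquad\operatorname{tr}f(X)<c,\qquad|z|=1,\qquad\|(zI-A)v\|_{X^{-1}}<\|v\|.$$
The last inequality survives small changes of $z$ and $v$.

Under (H1), the proof of Proposition 3.3 lets us take $z=\pm1$ and $v$ real. We perturb $v$ so that it is not an eigenvector of $A$, and set $m=1$, $\mathbf v=v$ and $O=z$.

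Under (H2), we set $m=2$ and $\mathbf v=[\operatorname{Re}v\ \ \operatorname{Im}v]$. We perturb so that $z\ne\pm1$ and $[\,\mathbf v\ \ A\mathbf v\,]$ has rank four. This is possible because some minor of order four is a nonzero polynomial in $\mathbf v$. Let $O$ be the rotation such that $\mathbf vO=[\operatorname{Re}zv\ \ \operatorname{Im}zv]$.

In both cases put
$$\mathbf u=A\mathbf vO^T,\qquad\mathbf d=\mathbf v-\mathbf u,\qquad\Sigma_0=\mathbf d^TX^{-1}\mathbf d .$$
Then $[\,\mathbf d\ \ \mathbf u\,]$ has rank $2m$. The matrix $\mathbf d$ represents $\bar z(zI-A)v$, so $\operatorname{tr}\Sigma_0<\operatorname{tr}(\mathbf v^T\mathbf v)$.

*Step 2: the matrices $P$ and $M_0$.* Choose $\tau>0$ so that $\Sigma=\mathbf v^T\mathbf v-\Sigma_0-\tau I$ satisfies
$$0<\operatorname{tr}\Sigma\le\tfrac14\|\mathbf u\|_F^2 .$$
Choose a symmetric $K_0$ with
$$K_0-OK_0O^T=\Sigma-\tfrac1m(\operatorname{tr}\Sigma)I .$$
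For $m=1$ take $K_0=0$. For $m=2$, conjugation by $O$ rotates the plane of traceless symmetric matrices by twice the angle of $z$. Since $z\neq\pm1$, a solution exists.

Let $K=K_0+sI$, with $s$ large. Complete the columns of $[\,\mathbf d\ \ \mathbf u\,]$ to a basis of $\mathbb R^n$. Define $Y>0$ by its Gram matrix in this basis:
$$\begin{bmatrix}\Sigma_0&\Sigma&0\\ \Sigma&K-\Sigma&0\\0&0&sI\end{bmatrix}.$$
Since $\mathbf v=\mathbf d+\mathbf u$ and $A\mathbf v=\mathbf uO$, we have
$$\mathbf u^TY\mathbf v=K,\qquad\mathbf v^T(Y-I)\mathbf v=K-\tau I,\qquad(A\mathbf v)^TYA\mathbf v=K-\tfrac1m(\operatorname{tr}\Sigma)I.\tag{12}$$

As $s\to\infty$, the matrix $P=Y^{-1}$ tends to $P_\infty=\mathbf d\,\Sigma_0^{-1}\mathbf d^T$. This limit is nonzero and $P_\infty\le X$. Hence $\theta$ tends to a finite limit $\theta_\infty>1$.

Put $M_0=\mathbf vK^{-1}\mathbf v^T$. By (12) and Schur complements, $M_0\in\mathcal M$ for large $s$. At $M_0$ the matrix $\hat\Phi$ has rank $m$, and $\hat\Phi\mathbf v=\mathbf vO$. So $\Phi$ has $m$ simple eigenvalues on the unit circle, and its other eigenvalues are zero.

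For $M$ near $M_0$, let $\Pi$ denote the spectral projector for the $m$ dominant eigenvalues. At $M_0$,
$$\Phi=\mathbf vK^{-1}O^T\mathbf u^TY,\qquad\Pi=\mathbf vK^{-1}\mathbf u^TY,\qquad\Phi^{-1}\Pi=\mathbf vK^{-1}O\,\mathbf u^TY .$$
Moreover, $\bar A=AM_0V^{-1}$ satisfies $\bar AV\bar A^T\le AM_0A^T<P$. This gives $\bar A^TY\bar A<Y-\theta I$. Thus $\bar A$ is stable and $\theta\mathcal G\le Y$. In particular, the expression (11) is continuous in $(M,Z)$ near $M=M_0$.

*Step 3: a direction with $\mathcal D<0$.* Let $\mathbf d\beta$ be a unit eigenvector of $P_\infty$ for its largest eigenvalue. Put
$$b=\mathbf d\beta-\mathbf uK^{-1}(\Sigma_0+\Sigma)\beta .$$
Then $\mathbf v^TYb=0$, and $b\to\mathbf d\beta$ as $s\to\infty$. Define
$$\xi=A^{-1}b,\qquad\alpha=\frac{b^TLb}{\operatorname{tr}(\mathbf u^TL\mathbf u)},\qquad Z_0=\xi\xi^T-\alpha\mathbf v\mathbf v^T .$$
We have $AZ_0A^T=bb^T-\alpha\mathbf u\mathbf u^T$, so $\dot\theta=0$ by (9). Also $\hat\Phi\xi=0$, so $\Xi=\xi\xi^T$ by (10).

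Since $\bar Ab=-\theta AM_0b$, the first term of (11) is
$$b^T\mathcal Gb\le\|b\|^2+\theta\|AM_0b\|_Y^2\le\|b\|^2+\theta\,b^TM_0b .$$
The right side tends to $1$ as $s\to\infty$.

For the second term, we have
$$\operatorname{tr}(Z_0A^TY\Phi^{-1}\Pi)=-\alpha\operatorname{tr}K,\qquad\Delta\Pi=\alpha Y\mathbf u\mathbf u^TY .$$
Since $YVY\ge Y+\theta I$, it follows that
$$\operatorname{tr}(V\Delta\Pi)\ge\alpha\big(\operatorname{tr}K-\operatorname{tr}\Sigma+\theta\|\mathbf u\|_F^2\big).$$
As $\theta>1$, we conclude that
$$\mathcal D\le b^T\mathcal Gb-\tfrac32\,\alpha\|\mathbf u\|_F^2\le b^T\mathcal Gb-\tfrac32\,\frac{b^TLb}{\|L\|}.$$
Now $L\to f'(\theta_\infty P_\infty)\ne0$, and $f'(x)=x/(1-x)^2$ is increasing. Hence $b^TLb/\|L\|\to1$, and $\limsup_{s\to\infty}\mathcal D\le-1/2$. Fix $s$ so large that $\mathcal D<0$ and $\theta\|M_0\|<1$.

*Step 4: perturbation.* For small $\zeta>0$, the matrix $M=(1+\zeta)M_0+\zeta^2I$ is positive definite and lies in $\mathcal M$. The dominant eigenvalues of $\hat\Phi$ are simple, so their common modulus is $r=1+\zeta+O(\zeta^2)>1$. The other eigenvalues are close to zero. Choose $\mathbf v_\zeta\to\mathbf v$ such that $\hat\Phi\mathbf v_\zeta=r\mathbf v_\zeta O_\zeta$, with $O_\zeta$ orthogonal.

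Let $\hat\Pi$ be the spectral projector on the stable subspace of $\hat\Phi$, and put
$$\Xi_s=\hat\Pi(\xi\xi^T+\zeta I)\hat\Pi^T,\qquad Z=\sum_{j\ge0}\hat\Phi^j\,\Xi_s(\hat\Phi^T)^j-\alpha_\zeta\mathbf v_\zeta\mathbf v_\zeta^T,$$
where $\alpha_\zeta$ is chosen so that $\dot\theta=0$. As $\zeta\to0$, we have $\hat\Phi\hat\Pi\to0$ and $\hat\Pi\xi\to\xi$. Hence $\alpha_\zeta\to\alpha>0$ and $Z\to Z_0$. Thus $\mathcal D<0$ for small $\zeta$.

By (10),
$$\Xi=\Xi_s+\alpha_\zeta(r^2-1)\mathbf v_\zeta\mathbf v_\zeta^T .$$
The two summands are positive semidefinite and have complementary ranges, so $\Xi>0$.

Finally, increase $\alpha_\zeta$ slightly. Then $\dot\theta>0$, while $\Xi>0$ and $\mathcal D<0$ persist. By (9) and Proposition 4.1, both orderings are reversed for small $\epsilon>0$.

*Step 5: attraction under (H1).* The linearization of $M_t\mapsto M_{t+1}$ at a steady state is
$$Z\mapsto\hat\Phi Z\hat\Phi^T+\dot\theta(Z)M^2 .$$
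At $M_0$, with $m=1$, its range is spanned by $M_0$. The corresponding eigenvalue is $1+\dot\theta(M_0)\|M_0\|$.

Since $0\ne AM_0A^T<P$, formula (9) gives $-\theta<\dot\theta(M_0)<0$. So this eigenvalue lies in $(0,1)$. By continuity, both steady states are locally attracting for small $\zeta$ and $\epsilon$.

Take $V_0=V_k$. Node $k$ stays at its steady state. The centralized recursion does not depend on $\epsilon$, and $V_k\to V$ as $\epsilon\to0$. So it converges to its own steady state for small $\epsilon$. ∎

*Remark 3.* Some condition on $A$ is needed. If $A$ is invertible, then $P=AMA^T+Q$ gives
$$\Phi=A^{-1}(I-QY),\tag{13}$$
and the eigenvalues of $QY$ lie in $(0,1)$. So for $A=I$ every steady state is regular, although $c_\star(I)=0$. For singular $A$, or when both (H1) and (H2) fail, we prove only that $c\le c_\star(A)$ is sufficient. Under (H2) alone, we do not claim that the steady states constructed above are attracting.

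## V. Size of the loss

### A. Regular steady states

Proposition 3.2 allows the minimax value to grow when sensors are added. We show that it does, already for random walks.

**Proposition 5.1.** *Let $A=I$ and $Q=qI$. Let $S>0$ be diagonal, with smallest entry $\sigma$ of multiplicity $m$. Then (1) converges from every $V_0>0$ to the same regular steady state, and*
$$\lim_{q\to0}\operatorname{tr}V=\frac{m\,\eta(c/m)}{\sigma}.$$

*Proof.* The differential of the map $P_t^{-1}\mapsto P_{t+1}^{-1}$ at a point $P^{-1}$ is
$$Z\mapsto\Theta\big(Z-\operatorname{tr}(\Lambda Z)I\big)\Theta,\qquad\Theta=(I+qM^{-1})^{-1},\quad\Lambda=\frac{\theta PLP}{\operatorname{tr}(LP)},$$
where $\theta$, $M$ and $L$ are computed from $P$. Here $\Lambda>0$, $\operatorname{tr}\Lambda<1$ and $\|\Theta\|\le(1+q\sigma)^{-1}$.

On symmetric matrices use the norm
$$\min\{\alpha+\beta:\ \alpha,\beta\ge0,\ -\alpha I\le Z\le\beta I\}.$$
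Since $\operatorname{tr}(\Lambda Z)\in[-\alpha,\beta]$, subtracting $\operatorname{tr}(\Lambda Z)I$ does not increase this norm. So the map is a strict contraction on the convex cone of positive definite matrices. Its fixed point, which exists by Section II, therefore attracts every trajectory. It is diagonal, and it is regular by (13).

Let $p_i$, $v_i$ and $s_i$ be the diagonal entries of $P$, $V$ and $S$. The steady state equation reads
$$s_i-\theta=\frac{q}{p_i(p_i-q)} .$$
Thus $\theta<\sigma$. Since $\max_i\theta p_i\ge f^{-1}(c/n)$, the largest $p_i$ stays away from zero as $q\to0$. Hence $\theta\to\sigma$, and $p_i\to0$ whenever $s_i>\sigma$. The remaining $m$ entries are equal, so (2) gives $\theta v_i\to\eta(c/m)$ for them. ∎

**Proposition 5.2.** *Let $c>0$.*

1. *For every $n$, the constant $\rho_n(c)$ in Proposition 3.2 cannot be lowered. It tends to $\sqrt n$ as $c\to0$.*
2. *Let $\varphi$ be any positive function on the nonempty subsets of $\{1,\dots,N\}$, and let $\epsilon>0$. There are a dimension $n$, a model with $A=I$ and $Q=qI$, and $N$ sensors with the following property. For every nonempty $\mathcal I$, the filter using the sensors in $\mathcal I$ converges, and its limit satisfies $|\operatorname{tr}V-\varphi(\mathcal I)|<\epsilon$.*

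*Proof.* 1) Apply Proposition 5.1 to $S=I$ and to $S_k=\operatorname{diag}(1-\epsilon,1,\dots,1)$. As $q\to0$, the ratio $\operatorname{tr}V/\operatorname{tr}V_k$ tends to $(1-\epsilon)\rho_n(c)$. The limit of $\rho_n(c)$ follows from $\eta(c)\sim\sqrt{2c}$.

2) Assign a group of $m_{\mathcal J}$ coordinates to each nonempty subset $\mathcal J$. Give sensor $l$ a diagonal information matrix. Its entries on group $\mathcal J$ are $1-1/(2\sqrt{|\mathcal J|})$ if $l\in\mathcal J$, and $1$ otherwise. The sensors in $\mathcal I$ then supply
$$|\mathcal I|-\frac{|\mathcal I\cap\mathcal J|}{2\sqrt{|\mathcal J|}}$$
on group $\mathcal J$. By the Cauchy–Schwarz inequality, this is minimal only for $\mathcal J=\mathcal I$. Call the minimum $\sigma_{\mathcal I}$.

Choose $m_{\mathcal I}=\lceil(\omega\sigma_{\mathcal I}\varphi(\mathcal I))^2/(2c)\rceil$. Since $m\,\eta(c/m)\sim\sqrt{2cm}$, Proposition 5.1 gives $|\omega^{-1}\operatorname{tr}V-\varphi(\mathcal I)|<\epsilon$ for all $\mathcal I$, if we take $\omega$ large and then $q$ small. Replacing $(Q,S)$ by $(Q/\omega,\omega S)$ divides $V$ by $\omega$. ∎

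The first construction shows the mechanism. At the node, the whole tolerance is spent on the least informed coordinate. An arbitrarily weak additional sensor makes all the coordinates equally informed. The tolerance is then spread over all of them, and by concavity of $\eta$ this does more damage.

### B. Irregular steady states

Without regularity, all three conclusions of Proposition 3.2 can fail by arbitrary factors, at all the nodes at once.

**Proposition 5.3.** *For every $c>0$ there are $A\in\mathbb R^{2\times2}$ and $N$ with the following property. Consider a ring of $N$ identical sensors with $C_l^TR_l^{-1}C_l=\frac13\operatorname{diag}(\epsilon,1)$. Let $Q=V_0=V_{k,0}=I$, and let $W$ be any diffusion matrix. For small $\epsilon>0$, all the recursions converge and the performance indices are defined. As $\epsilon\to0$:*

- *$\theta_k^{-1}$, $\operatorname{tr}V_k$ and $\mathrm{MSD}_k$ remain bounded for every $k$;*
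- *$\theta^{-1}$, $\operatorname{tr}V$ and $\mathrm{MSD}$ are at least a positive constant times $1/\epsilon$.*

*The statements on the mean square deviations also hold under the nominal model.*

*Proof.* Let $\kappa'=1+\eta(c/2)$. Take $A=\operatorname{diag}(a_1,a_2)$, where $a_1=a\in(0,1)$ satisfies $a^2\kappa'>1$, and $a_2\ge4$ is chosen below. The matrices in (1) are diagonal, with
$$p_i^+=1+\frac{a_i^2v_i}{1+s_iv_i},\qquad\frac{\partial\log p_i^+}{\partial\log v_i}=\frac{1-1/p_i^+}{1+s_iv_i}.\tag{14}$$

Let $r=\min_ip_i/\max_ip_i$. The number $x=\theta\max_ip_i$ solves $f(x)+f(rx)=c$, so it is a smooth function of $r\in[0,1]$. Hence the Jacobian of $(\log v_i)$ with respect to $(\log p_i)$ is $I+O(r)$. Consequently, the recursion is a contraction in logarithmic coordinates on any invariant box where the derivatives in (14) are bounded away from one and $r$ is small enough.

*The nodes.* Here $(s_1,s_2)=(\epsilon,1)$. Put $\bar p=2/(1-a^2)$ and consider the box
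$$1\le p_1\le\bar p,\qquad a_2^2/2\le p_2\le a_2^2+1 .$$
It contains the first iterate. On it, $\theta_k<2/a_2^2$. Since $1+a^2\bar p=\bar p-1$, the box is invariant for large $a_2$.

The derivatives in (14) are at most $1-1/\bar p$ and $1/2$, and $r\le2\bar p/a_2^2$. We can therefore fix $a_2$, independently of $\epsilon$, so that the recursion converges in the box. By (2) and (7), $\operatorname{tr}V_k$ and $\theta_k^{-1}$ are bounded. By (3), $\|\bar A_k\|\le\max(a,1/2)$ and $\bar B_k\bar B_k^T\le P_k$.

*The centralized filter.* Here $(s_1,s_2)=(\epsilon',N/3)$, with $\epsilon'=N\epsilon/3$. Fix $N\ge6a_2^2/a^2$, and let $\epsilon'\le1$. For $t\ge1$ we have $p_2\le1+a^2/2\le p_1$. So the first coordinate takes at least half of the tolerance, and $v_1\ge\kappa'p_1$. Thus
$$\frac1{p_1^+}\le\frac1{a^2\kappa'p_1}+\frac{\epsilon'}{a^2}.$$
Put $\alpha=(a^2-1/\kappa')/2$. For small $\epsilon$, the trajectory enters the invariant box
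$$p_1\ge\alpha/\epsilon',\qquad1\le p_2\le2 .$$
There the derivatives in (14) are at most $1/(1+\alpha)$ and $1/2$, and $r=O(\epsilon)$. Hence the recursion converges.

As $\epsilon\to0$, its limit satisfies $v_1/p_1\to\kappa$. By (14),
$$\epsilon'v_1\to a^2\kappa-1>0,\qquad\theta v_1\to\kappa-1 .$$
This proves the claims on $\theta$ and $\operatorname{tr}V$.

*The mean square deviations.* The matrix $TT^*$ is diagonal, with entries $\bar b_i^2/|z-\bar a_i|^2$. Here $\bar a_i=a_i/(1+s_iv_i)$ and $\bar b_i^2=p_i-\bar a_i^2v_i$. The second entry is bounded and $\theta\to0$, while $\bar a_1\to1/(a\kappa)$. Therefore
$$\theta\|T\|_\infty^2\to\frac{(\kappa-1)(a^2\kappa-1)}{(a\kappa-1)^2}=1-\frac{\kappa(1-a)^2}{(a\kappa-1)^2}<1 .$$
So the stationary least favorable model exists, and the density (4) lies between $I$ and a fixed multiple of $I$. Under this model and under the nominal one, the centralized mean square deviation is at least $\bar b_1^2$, which is of order $1/\epsilon$.

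The node errors obey
$$\tilde x_{k,t+1}=\sum_lw_{lk}(\bar A_l\tilde x_{l,t}+\bar B_lu_t).$$
This recursion contracts the maximum over $k$ of the root mean square errors by the factor $\max(a,1/2)$. Its inputs have bounded variance under both models. Hence it is stable, and $\mathrm{MSD}_k$ is bounded. ∎

## VI. Example: projectile tracking

The simulations in [1] use
$$A=\begin{bmatrix}I_3&0\\0.1\,I_3&I_3\end{bmatrix},\qquad Q=qI,\qquad V_0=I,$$
with $q=0.001$ and diagonal information matrices. We show that every limit of (1) for this model is regular, whatever the tolerance.

The recursion preserves the splitting into three $2\times2$ blocks, one for each axis. In a positive definite block, inversion reverses the sign of the off-diagonal entry, and adding a diagonal matrix leaves that entry unchanged. Since $A$ has nonnegative entries, the off-diagonal entries of $V_t$, $M_t$ and $P_t$ remain nonnegative.

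In a limit, each block $U$ of $I-qY$ thus satisfies $0<U<I$ and $U_{12}\ge0$. By (13), the corresponding block of $\Phi$ has determinant $\det U\in(0,1)$. Its trace is $\operatorname{tr}U-0.1\,U_{12}$, and
$$0<\operatorname{tr}U-0.1\,U_{12}\le\operatorname{tr}U<1+\det U .$$
So this block is stable. Proposition 3.2 now proves the two steady state orderings observed in [1] for the robust filters.

These orderings depend on the particular noises and sensors. Indeed, $A$ is invertible and has the eigenvalue $1$, so (H1) holds and $c_\star(A)=0$. By Proposition 4.2, for every $c>0$ the same projectile admits a process noise covariance and a network in which both orderings are reversed, at locally attracting steady states.

## VII. Conclusions

We have compared the centralized robust Kalman filter with the nodes of a sensor network in steady state. Up to the tolerance $c_\star(A)$, the centralized filter is a valid benchmark under its own least favorable model. For invertible $A$ satisfying (H1) or (H2), no larger tolerance guarantees this for all noises and sensors.

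For a given design, it is enough to check that $\Phi=MA^TP^{-1}$ is stable. If it is, both orderings hold and the minimax value exceeds that of a node by a factor of at most $\rho_n(c)$. If it is not, collecting all the measurements can be arbitrarily worse than using only the local ones.
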